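\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Dz}{\mathsf{D^z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PV}{P_V}
\newcommand{\PW}{P_{V^\perp}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Tight Privacy Amplification by Iteration for ADMM\\ with Convex Objective Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
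We study the gradient variant of ADMM in which Gaussian noise is added to the primal variable only, and the final primal and dual variables are released. Chan, Xie and Zhao [AAAI 2024] proved that $T$ iterations multiply the privacy loss by $O(C/T)$. Their $C$ has order $1/(\beta\eta)$ when the product of the penalty $\beta$ and the step size $\eta$ is small, and they asked whether this can be improved.

We determine the worst-case amplification factor up to universal constants, simultaneously in $T$, $\beta$, $\eta$ and the norm of the constraint matrix $A$. In particular, the optimal $C$ has order $(1+\beta\eta)\|A\|^2+(\|A\|/\beta\eta)^{2/3}$, and the best rate that holds uniformly in $\beta$ is $T^{-1/3}$. For every $A$, we also find the exact leading constant as $T\to\infty$: it is the condition number of $\I+\beta\eta A^\top A$. At the usual stochastic step size $\eta=1/\sqrt T$, the known factor $O(T^{-1/2})$ improves to $(1+o(1))/T$. All upper bounds hold for Gaussian differential privacy. For strongly convex losses, we obtain exponential amplification with an arbitrary convex regularizer.
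\end{abstract}

\section{Introduction}

The \emph{alternating direction method of multipliers} (ADMM) minimizes a loss in a variable $x$ plus a regularizer $g(y)$, subject to $Ax+By=c$. It maintains a dual variable $\lambda$ and penalizes infeasibility with a weight $\beta$. In its stochastic \emph{gradient} variant~\cite{OHTG13}, iteration $t$ takes a step of size $\eta$ using one gradient of a function $f_t$ that belongs to user $t$. That user can protect $f_t$ by adding Gaussian noise of variance $\sigma^2$ to the new value of $x$.

If the intermediate variables stay hidden, the noise of later users also protects earlier ones. This effect is called \emph{privacy amplification by iteration}~\cite{FMTT18,BBGG19}. To measure it, start two runs whose $x$ variables differ by $d$, and divide the divergence $\Dz$ of their outputs by the value $\|d\|^2/(2\sigma^2)$ that a single noise vector would give. We call the worst case of this ratio after $T$ iterations the \emph{amplification factor} $\Lambda_T$. For noisy gradient descent on smooth convex functions, the factor is $1/T$.

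ADMM is harder because $\lambda$ receives no noise of its own. For $A=[\I\,|\,D]$ and convex $\frac1\eta$-smooth losses, Chan, Xie and Zhao~\cite[Theorem 6.1]{CXZ24} proved
\begin{equation}\label{eq:old}
\Lambda_{2T}\le \frac CT,\qquad C=\max\Big\{2,\frac{3}{\beta\eta}\Big\}\,(1+\beta\eta\|A\|^2).
\end{equation}
To our knowledge, this is the best bound available. It gives no amplification until $T$ exceeds $1/(\beta\eta)$. Since the primal update tends to gradient descent as $\beta\to0$, they suspected that the bound is loose for small $\beta$, and left the question open~\cite[Section 11]{CXZ24}.

\medskip\noindent\textbf{Our Contribution.}
We answer the question by finding the order of $\Lambda_T$ for all values of the parameters, for the same algorithm and the same adversary. The proof has three ingredients.
\begin{itemize}
\item \emph{Contraction where there is no noise.} The noise lies in a proper subspace of the state space. An iteration loses a definite amount of norm whenever it moves a difference of states out of that subspace. This lets us use the noise of every iteration in full.
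\item \emph{Removing the primal difference first.} For small $\beta$, a difference is cheap to mask while it is in $x$ and expensive once it has entered $\lambda$. Balancing these two costs produces the exponent $1/3$.
\item \emph{Matching instances.} Three-dimensional quadratic losses and an $\ell_\infty$ regularizer can move the difference to the coordinate that receives the least noise and keep it there.
\end{itemize}

\noindent\textbf{Our Informal Statements.}
Theorem~\ref{th:main} gives one formula for the order of $\Lambda_T$. For $\|A\|=1$ and $\frac1\eta$-smooth losses, with $\epsilon=\beta\eta$ and $t_\epsilon=\frac{1}{2\epsilon}\ln\frac1\epsilon$, it reads as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
Penalty & Iterations & Order of the bound \eqref{eq:old} & Order of $\Lambda_T$\\
\midrule
$\epsilon\ll1$ & $T\le1/\epsilon$ & $1/(\epsilon T)$ & $T^{-1/3}$\\
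 & $1/\epsilon\le T\le t_\epsilon/2$ & $1/(\epsilon T)$ & $\epsilon^{1/3}e^{-2\epsilon T/3}$\\
 & $t_\epsilon/2\le T\le t_\epsilon$ & $1/(\epsilon T)$ & $e^{-2\epsilon T}$\\
 & $T\ge t_\epsilon$ & $1/(\epsilon T)$ & $1/(T-t_\epsilon+1/\epsilon)$\\
$\epsilon\ge1$ & all $T\ge2$ & $\epsilon/T$ & $\min\{T^{-1/2},\epsilon/T\}$\\
\bottomrule
\end{tabular}
\end{center}
Thus the blow-up $1/(\beta\eta)$ in \eqref{eq:old} can be lowered to $(\beta\eta)^{-2/3}$ and no further (Corollary~\ref{cor:constant}).

Theorem~\ref{th:exact} gives an explicit bound with the optimal leading constant. For the first user, it yields the factor $1/(T-T_0)$, where $T_0$ depends only on $\beta\eta$ and not on $A$ (Corollary~\ref{cor:user}). The convergence theorem of~\cite{CXZ24} uses $\eta=1/\sqrt T$. With $\beta$ and $A$ fixed, \eqref{eq:old} then has order $T^{-1/2}$, whereas $T_0=O(\sqrt T\log T)$ and our factor is $(1+o(1))/T$.

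\medskip\noindent\textbf{Paper Organization.}
Section~\ref{sec:related} discusses related work. Sections~\ref{sec:prelim} and~\ref{sec:privacy} describe the algorithm and the privacy notions, and Section~\ref{sec:framework} reduces privacy to a control problem. Section~\ref{sec:upper} states the main results and proves the upper bounds. The lower bounds are in Section~\ref{sec:lower}, and strongly convex losses are treated in Section~\ref{sec:sc}. Section~\ref{sec:open} lists what remains open.

\section{More Related Work}\label{sec:related}

\noindent\emph{Privacy Amplification.}
Amplification by iteration is due to Feldman et al.~\cite{FMTT18}, and Balle et al.~\cite{BBGG19} gave a coupling proof. Altschuler and Talwar~\cite{AT22} used it to bound the privacy loss over arbitrarily many epochs. Bok, Su and Altschuler~\cite{BSA24} obtained Gaussian differential privacy for noisy gradient descent through an auxiliary process that is shifted from one run to the other. We use shifts in the same way. Lemma~\ref{lem:merge}, which turns them into a privacy guarantee, is a case of fully adaptive Gaussian composition~\cite{ST22,KTH23}.

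\smallskip\noindent\emph{Private ADMM.}
Cyffers, Bellet and Basu~\cite{CBB23} analyzed the proximal variant of ADMM as a noisy fixed-point iteration. The closest work is~\cite{CXZ24}. We take from it the norm in which an iteration is non-expansive, and the idea that two consecutive noise vectors can mask the whole state. Lemma~\ref{lem:two} is essentially their theorem, and it starts our recursion.

\smallskip\noindent\emph{Degenerate Noise and Operator Splitting.}
Adding a cross term to a Lyapunov function is standard in hypocoercivity~\cite{Vil09}. Altschuler, Chewi and Zhang~\cite{ACZ25} applied shifts to the underdamped Langevin dynamics, where the noise also enters only part of the state. Our description of an iteration by two orthogonal projections is the partial inverse form of Douglas--Rachford splitting~\cite{Spi83,EB92}. Noiseless ADMM is known to converge linearly when one function is smooth and strongly convex and its matrix has full row rank~\cite{DY16,GB17}. Section~\ref{sec:sc} is a privacy counterpart of that fact.

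\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Noisy ADMM.}
Fix $\beta,\eta,\sigma>0$ and $A\in\R^{m\times n}$, and put $M:=\I+\beta\eta A^\top A$. Starting from $(\tx_0,\lambda_0)$, iteration $t\ge1$ of the algorithm in~\cite{CXZ24} computes
\begin{align*}
y_{t-1}&\in\arg\min_y\Big\{g(y)-\ip{\lambda_{t-1}}{By}+\tfrac\beta2\|A\tx_{t-1}+By-c\|^2\Big\},\\
\lambda_t&=\lambda_{t-1}-\beta(A\tx_{t-1}+By_{t-1}-c),\\
\tx_t&=M^{-1}\big(\tx_{t-1}-\eta\nabla f_t(\tx_{t-1})+\eta A^\top(\lambda_t-\beta(By_{t-1}-c))\big)+N_t,
\end{align*}
where the $N_t\sim\N(0,\sigma^2\I_n)$ are independent. The output is $(\tx_T,\lambda_T)$.

\medskip\noindent\textbf{Assumptions.}
The function $g$ is proper, closed and convex, and the minimum over $y$ is attained. For parameters $\kappa\ge1$ and $\theta\in[1,2]$, we assume that
\[
AA^\top\succeq\I,\qquad\|A\|\le\kappa,\qquad\text{each $f_t$ is convex and $\tfrac\theta\eta$-smooth}.
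\]
This includes the setting of~\cite{CXZ24}, where $A=[\I\,|\,D]$ and $\theta=1$. Any $A$ of full row rank satisfies the first condition after we rescale the constraint, $\beta$ and $\lambda$.

\medskip\noindent\textbf{Notation.}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive universal constants. Put
\[
s:=\sqrt{\beta\eta},\qquad S:=\kappa s,\qquad\zeta:=2/\theta\in[1,2],\qquad K:=sA,\qquad K^+:=K^\top(KK^\top)^{-1}.
\]
Then $M=\I+K^\top K$, $KK^\top\succeq s^2\I$, $\|K\|\le S$ and $KK^+=\I$. Both $K^+$ and $M^{-1}K^\top$ have norm at most $1/s$. The extreme eigenvalues of $M$ are $M_{\min}$ and $M_{\max}$.

\medskip\noindent\textbf{Change of Variables.}
The \emph{state} is $Z_t:=(\tx_t,\tu_t)$, where $\tu_t:=\sqrt{\eta/\beta}\,(\lambda_t-\beta A\tx_t)$. It determines $(\tx_t,\lambda_t)$, and its Euclidean norm is the customized norm of~\cite{CXZ24}. The minimizers $y_{t-1}$ depend only on $\tu_{t-1}$, so $\sqrt{\eta/\beta}\,\lambda_t=J(\tu_{t-1})$ for some map $J$. Using $\beta(By_{t-1}-c)=\lambda_{t-1}-\beta A\tx_{t-1}-\lambda_t$, the iteration becomes
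\begin{equation}\label{eq:iter}
\begin{aligned}
\tx_t&=M^{-1}\big(\tx_{t-1}-\eta\nabla f_t(\tx_{t-1})+K^\top(2J(\tu_{t-1})-\tu_{t-1})\big)+N_t,\\
\tu_t&=J(\tu_{t-1})-K\tx_t.
\end{aligned}
\end{equation}
Hence $Z_t=F_t(Z_{t-1})+\iota N_t$, where $F_t$ is deterministic and $\iota a:=(a,-Ka)$. We call $V:=\iota(\R^n)$ the \emph{noise subspace}. We have $\|\iota a\|^2=a^\top Ma$, and the orthogonal projection onto $V$ is $\PV(x,u)=\iota M^{-1}(x-K^\top u)$.

\medskip\noindent\textbf{Differences.}
For two states $Z=(\tx,\tu)$ and $Z'=(\tx',\tu')$ entering iteration $t$, write
\begin{gather*}
z=(x,u):=Z-Z',\qquad\hz=(\hx,\hu):=F_t(Z)-F_t(Z'),\\
\psi:=\eta\big(\nabla f_t(\tx)-\nabla f_t(\tx')\big),\qquad\phi:=x-\psi,\qquad p:=J(\tu)-J(\tu'),\qquad q:=u-p.
\end{gather*}
When time matters, the input difference is $z_{t-1}$ and the other quantities have index $t$. By \eqref{eq:iter},
\begin{equation}\label{eq:diff}
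\hx=M^{-1}\big(\phi+K^\top(p-q)\big),\qquad\hu=p-K\hx.
\end{equation}

\begin{fact}[Consequences of Convexity]\label{fact:convex}
We have $\|\phi\|^2\le\|x\|^2-(\zeta-1)\|\psi\|^2$ and $\ip pq\ge0$. In particular, $\|p\|^2+\|q\|^2\le\|u\|^2$ and $\|p-q\|\le\|u\|$.
\end{fact}
\begin{proof}
Cocoercivity of the gradient gives $\ip x\psi\ge\|\psi\|^2/\theta$, which is the first claim. Optimality of $y_{t-1}$ gives $B^\top\lambda_t\in\partial g(y_{t-1})$. Since $q=sB(y_{t-1}-y'_{t-1})$, the second claim is the monotonicity of $\partial g$.
\end{proof}

\section{Zero-Concentrated and Gaussian Privacy Background}\label{sec:privacy}

The R\'enyi divergence of order $\alpha>1$ is $\mathsf D_\alpha(P\|Q):=\frac1{\alpha-1}\ln\mathbf E_Q[(dP/dQ)^\alpha]$. Zero-concentrated privacy~\cite{BS16} is measured by $\Dz:=\sup_{\alpha>1}\mathsf D_\alpha/\alpha$, which is at least the KL divergence. Both $\Dz$ and KL equal $\|d\|^2/(2\sigma^2)$ for the pair $\N(d,\sigma^2\I)$, $\N(0,\sigma^2\I)$. These divergences do not increase under post-processing, and KL is jointly lower semicontinuous under weak convergence~\cite{vEH14}.

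A pair of distributions is \emph{$\rho$-GDP}~\cite{DRS22} if, at every type~I error, the best test between them has type~II error at least that of the best test between $\N(0,1)$ and $\N(\rho,1)$. This property is also preserved by post-processing. We say that a bound $\Dz\le\varepsilon$ \emph{holds in GDP form} if the pair is, in addition, $\sqrt{2\varepsilon}$-GDP.

\begin{definition}[Amplification Factor]\label{def:lambda}
Run noisy ADMM with the same functions from $(\tx_0,\lambda_0)$ and from $(\tx_0',\lambda_0)$, where $d:=\tx_0-\tx_0'\ne0$. Let $\mathcal D_T:=\Dz\big((\tx_T,\lambda_T)\,\|\,(\tx_T',\lambda_T')\big)$. For fixed $\beta,\eta,\kappa,\theta$, define $\Lambda_T$ as the supremum of $2\sigma^2\mathcal D_T/\|d\|^2$ over all instances that satisfy our assumptions, in all dimensions.
\end{definition}

The initial difference of states in this definition is $z_0=\iota d$, and $\|z_0\|^2\le(1+S^2)\|d\|^2$.

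\section{Amplification by Iteration via Merging Rules}\label{sec:framework}

Consider two runs of $T$ iterations. A \emph{merging rule} is a sequence of shifts $a_t\in\R^n$, each a Borel function of $N_1,\dots,N_{t-1}$, with the following property. For every noise sequence, the first run with noises $N_t+a_t$ ends in the same state as the second run with noises $N_t$. The \emph{cost} of the rule is the supremum of $\sum_t\|a_t\|^2$ over all noise sequences.

\begin{lemma}[From Cost to Privacy]\label{lem:merge}
If two runs have a merging rule of cost at most $\rho^2$, their outputs satisfy $\Dz\le\rho^2/(2\sigma^2)$ in GDP form.
\end{lemma}
\begin{proof}
Rescale so that $\sigma=1$. Append a noise vector that both runs ignore, and shift it so that $\sum_t\|a_t\|^2=\rho^2$ always. The map $N\mapsto Y:=N+a$ is a triangular bijection, so $a_t$ is also a function of $Y_1,\dots,Y_{t-1}$. The law $P$ of $Y$ has log-density $\sum_t\ip{a_t}{Y_t}-\rho^2/2$ with respect to the standard Gaussian law $Q$. Integrating the coordinates from last to first gives
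\[
\mathbf E_Q\exp\Big(\alpha\sum_t\ip{a_t}{Y_t}-\frac{\alpha^2}2\sum_t\|a_t\|^2\Big)=1\qquad\text{for all }\alpha\in\R.
\]
So under $Q$ the log-density has law $\N(-\rho^2/2,\rho^2)$, as it does for the pair $\N(\rho,1)$, $\N(0,1)$. This law determines the R\'enyi divergences in both directions and, by the Neyman--Pearson lemma, the optimal testing errors. The output map of the first run sends $Q$ and $P$ to the two output laws.
\end{proof}

When the runs use the same functions, their difference evolves by $z_t=\hz_t+\iota a_t$, and $\hz_t$ is known when $a_t$ is chosen. The task is to reach $z_T=0$ cheaply. All rules below are Borel in the starting states as well, so they can be concatenated.

\begin{definition}
A positive definite quadratic form $E$ \emph{attains $r$ in $T$ steps} if, for all admissible $f_1,\dots,f_T$, any two states with difference $z$ have a $T$-step merging rule of cost at most $E(z)/r$.
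\end{definition}

\noindent\textbf{Why Small Penalties Do Not Recover Gradient Descent.}
The following example is for intuition only. Take $n=1$, $A=1$ and $B=c=\lambda_0=0$. As $\beta\to0$, the primal iterates follow noisy gradient descent. However, $\lambda_T=-\beta\sum_{t<T}\tx_t$ reveals their sum for every $\beta>0$. Let $f_t=0$ for $k$ iterations and $f_t(x)=x^2/(2\eta)$ afterwards. The mean of the sum then differs by about $kd$ between the runs, and its variance has order $\sigma^2(k^3+T)$. At $k=T^{1/3}$, the ratio $k^2/(k^3+T)$ has order $T^{-1/3}$.

\section{Achieving Tight Privacy Amplification for ADMM}\label{sec:upper}

Define
\begin{gather*}
r_T:=\sum_{t=1}^T\min\{1,\,s^2e^{\zeta s^2t}\},\qquad R_T:=r_T+s^2\sqrt T,\\
\Psi(r):=\frac{S^2}r+\min\Big\{\frac1r,\Big(\frac{S^2}r\Big)^{1/3}\Big\}.
\end{gather*}
Recall that $s^2=\beta\eta$ and $S^2=\beta\eta\kappa^2$, and that $\zeta=2$ in the setting of~\cite{CXZ24}.

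\begin{theorem}[Tight Amplification for ADMM]\label{th:main}
For all $\beta,\eta>0$, $\kappa\ge1$, $\theta\in[1,2]$ and $T\ge2$,
\[
\Lambda_T\asymp\Psi(R_T).
\]
The upper bound holds in GDP form. The lower bound holds already for $n=3$, a matrix $A=[\I_2\,|\,D]$, quadratic losses, and a multiple of the $\ell_\infty$ norm as regularizer.
\end{theorem}

\begin{theorem}[Exact Leading Constant]\label{th:exact}
Let $T_0:=2+\big\lceil2\ln(1+\frac2{\beta\eta})/\ln(1+\beta\eta)\big\rceil$. For every instance and every $T>T_0$, the following holds in GDP form:
\[
\mathcal D_T\le\frac{d^\top Md}{2\sigma^2M_{\min}\,(T-T_0)}.
\]
Conversely, for any fixed $A,\beta,\eta,\sigma,d$, the supremum of $T\mathcal D_T$ over the remaining data tends to $d^\top Md/(2\sigma^2M_{\min})$. Hence the amplification factor for a fixed $A$ is $(1+o(1))M_{\max}/(M_{\min}T)$.
\end{theorem}

We will use some elementary properties of these quantities.

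\begin{fact}\label{fact:r}
\begin{enumerate}
\item[(a)] $T\min\{1,s^2\}\le r_T\le T\min\{1,s^2e^{2s^2T}\}$.
\item[(b)] $\Psi$ is decreasing and $r\Psi(r)$ is non-decreasing. If $s\le1$, then $\Psi(R_T)\asymp\Psi(r_T)$.
\item[(c)] If $k\le\min\{T/2,s^{-2}\}$, then $r_T\le(1+e^2)\,r_{T-k}$.
\item[(d)] Let $s\le1$ and $h:=\min\{(r_T/S^2)^{1/3},1/S\}$. Then $\Psi(r_T)=S^2(1+h^2)/r_T$ and $h\le2T$.
\end{enumerate}
\end{fact}
\begin{proof}
Part (a) and the monotonicity in (b) are immediate, and $s\le1$ gives $R_T\le2r_T$. For (c), each of the last $k$ terms of $r_T$ is at most $e^2$ times the term $k$ places earlier. The identity in (d) follows by substitution. If $s^2T\ge1$, then $h\le1/s\le T$. Otherwise $h^3\le e^2T$ by (a).
\end{proof}

\begin{corollary}[Optimal Dependence on the Penalty]\label{cor:constant}
\[
\sup_{T\ge2}T\Lambda_T\asymp(1+\beta\eta)\kappa^2+\Big(\frac\kappa{\beta\eta}\Big)^{2/3},\qquad
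\sup_{\beta>0}\Lambda_T\asymp\Big(\frac{\kappa^2}T\Big)^{1/3}+\frac{\kappa^2}{\sqrt T}.
\]
\end{corollary}
\begin{proof}
Fact~\ref{fact:r}(a) gives $TS^2/R_T\le(1+s^2)\kappa^2$. The second half of the sum defining $r_T$ gives $R_T\ge\frac T2\min\{1,s^2e^{s^2T/2}\}$. So $T$ times the second term of $\Psi(R_T)$ is at most
\[
2+(2\kappa^2T^2e^{-s^2T/2})^{1/3}\lesssim1+(\kappa/s^2)^{2/3}.
\]
For the reverse inequality, let $T\to\infty$ if $s\ge1$. If $s<1$, take $T=\lceil2/s^2\rceil$, for which $R_T\asymp1$ and $T\Psi(R_T)\asymp(S^2+S^{2/3})/s^2$.

For the second claim, the first term of $\Psi(R_T)$ is at most $\kappa^2/\sqrt T$ and tends to this value as $s\to\infty$. The second term is at most $(\kappa^2/T)^{1/3}$ by Fact~\ref{fact:r}(a), and it tends to $(\kappa^2/(T+\sqrt T))^{1/3}$ as $s\to0$.
\end{proof}

\begin{corollary}[Amplification for the First User]\label{cor:user}
Suppose two runs of $T+1\ge3$ iterations differ only in their first functions, and $\|\nabla f_1-\nabla f_1'\|\le\Delta$ everywhere. Their outputs satisfy, in GDP form,
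\[
\Dz\lesssim\min\Big\{1,\frac1{r_T},\Big(\frac{S^2}{r_T}\Big)^{1/3}\Big\}\cdot\frac{\eta^2\Delta^2}{2\sigma^2},
\qquad\text{and}\qquad
\Dz\le\frac1{T-T_0}\cdot\frac{\eta^2\Delta^2}{2\sigma^2}\quad\text{if }T>T_0.
\]
For $\beta\eta\le1$, the first bound is tight up to a universal constant.
\end{corollary}
\begin{proof}
With a common $N_1$, the difference after one iteration is $\iota d$, where $d=-\eta M^{-1}(\nabla f_1-\nabla f_1')(\tx_0)$. Thus $\|d\|^2\le d^\top Md\le\eta^2\Delta^2$. We can merge at once with $a_1=-d$. Alternatively, we can take $a_1=0$ and continue with a rule from Lemma~\ref{lem:general} or from the proofs of Theorems~\ref{th:main} and~\ref{th:exact}. In units of $\eta^2\Delta^2$, the four costs are at most $1$, $O(1/r_T)$, $O(\Psi(r_T))$ and $1/(T-T_0)$. It remains to note that $\min\{1,\Psi(r)\}\le2(S^2/r)^{1/3}$. Tightness is proved in Section~\ref{sec:sharp}.
\end{proof}

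The same upper bounds hold for any user who is followed by $T$ iterations, by using zero shifts before that user.

\subsection{Achieving Contraction outside the Noise Subspace}

\begin{lemma}[Projection Form]\label{lem:proj}
We have $\hz=\PV(\phi,q)+\PW(0,p)$. Moreover,
\begin{equation}\label{eq:proj}
\|\PV\hz\|^2+\|p\|^2\le\|\phi\|^2+\|u\|^2\le\|z\|^2,\qquad(1+s^2)\|\PW\hz\|^2\le\|p\|^2.
\end{equation}
In particular, $\|\hz\|\le\|z\|$.
\end{lemma}
\begin{proof}
Equation \eqref{eq:diff} says that $\hz=(0,p)+\PV(\phi,q-p)$, which is the claimed identity. Hence $\|\PV\hz\|^2\le\|\phi\|^2+\|q\|^2$, and Fact~\ref{fact:convex} gives the first chain. For the last inequality,
\[
\|\PW(0,p)\|^2=p^\top(\I-KM^{-1}K^\top)p=p^\top(\I+KK^\top)^{-1}p\le\frac{\|p\|^2}{1+s^2}.\qedhere
\]
\end{proof}

\begin{lemma}[Merging in Pairs of Iterations; cf.~\cite{CXZ24}]\label{lem:two}
Any two states can be merged in two steps at cost at most $(1+2/s^2)\|\hz_1\|^2$. For $T\ge2$, the form $\|\cdot\|^2$ attains $\lfloor T/2\rfloor/(1+2/s^2)\ge T\min\{1,s^2\}/9$ in $T$ steps.
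\end{lemma}
\begin{proof}
Take $a_1=K^+\hu_1$, so that $u_1=0$. Then $p_2=q_2=0$, and $a_2=-M^{-1}\phi_2$ gives $z_2=0$. The cost is as claimed, because $\|a_1\|\le\|\hu_1\|/s$ and
\[
\|a_2\|\le\|x_1\|\le\|\hx_1\|+\|\hu_1\|/s\le\sqrt{1+s^{-2}}\,\|\hz_1\|.
\]
Now let $j=\lfloor T/2\rfloor$. Place $j+1$ equally spaced states on the segment between the two given ones, and run all of them with the unshifted noises. Adjacent runs stay within distance $\|z_0\|/j$. In each of $j$ successive pairs of iterations, use the two-step rule to pass from one of these runs to the next. The total cost is at most $j(1+2/s^2)\|z_0\|^2/j^2$.
\end{proof}

\begin{lemma}[Adding One Iteration]\label{lem:step}
Let $E$ be positive definite, with $E(\iota a)\ge\tau\|a\|^2$ for some $\tau>0$. Write $\hz=z^\parallel+z^\perp$, where $z^\parallel$ is the $E$-orthogonal projection of $\hz$ onto $V$. Suppose that, for some $\delta\ge0$ and $\chi\in[0,1)$, every iteration satisfies
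\begin{equation}\label{eq:hyp}
(1+\delta)E(z^\perp)+(1-\chi)E(z^\parallel)\le E(z).
\end{equation}
If $E$ attains $r$ in $T$ steps, then it attains $\min\{(1+\delta)r,\,(1-\chi)(r+\tau)\}$ in $T+1$ steps.
\end{lemma}
\begin{proof}
Choose the first shift by $\iota a_1=-\frac\tau{r+\tau}z^\parallel$, and then use the $T$-step rule. The cost is at most
\[
\frac{\tau E(z^\parallel)}{(r+\tau)^2}+\frac1r\Big(E(z^\perp)+\frac{r^2E(z^\parallel)}{(r+\tau)^2}\Big)=\frac{E(z^\perp)}r+\frac{E(z^\parallel)}{r+\tau}.
\]
Now apply \eqref{eq:hyp}.
\end{proof}

By \eqref{eq:proj}, the form $\|\cdot\|^2$ satisfies the hypotheses with $\delta=s^2$, $\chi=0$ and $\tau=M_{\min}\ge1$. For this form, one more iteration therefore improves the attained value by
\begin{equation}\label{eq:rec}
r\ \longmapsto\ r+\min\{s^2r,\,M_{\min}\}.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:exact}]
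Let $s_1^2\ge s^2$ be the smallest eigenvalue of $KK^\top$, so that $M_{\min}\le1+s_1^2$. The three lemmas above use $s$ only through $KK^\top\succeq s^2\I$, so they hold with $s_1$ in its place. Two steps attain $(1+2/s_1^2)^{-1}$. By the choice of $T_0$,
\[
\frac{(1+s_1^2)^{T_0-2}}{1+2/s_1^2}\ge1+\frac2{s_1^2}\ge\frac{M_{\min}}{s_1^2}.
\]
So the recursion \eqref{eq:rec} reaches $M_{\min}/s_1^2$ by step $T_0$, and every later step adds $M_{\min}$. Apply Lemma~\ref{lem:merge} with $\|z_0\|^2=d^\top Md$.
\end{proof}

\subsection{Achieving the Sharp Exponent via a Twisted Norm}

For small $s$, the recursion \eqref{eq:rec} first grows like $e^{s^2T}$. To reach $e^{\zeta s^2T}$, we must also use the term $(\zeta-1)\|\psi\|^2$ in Fact~\ref{fact:convex}. Put $\gamma:=\zeta-1\in[0,1]$ and $\Gamma:=s^2K^+$, so that $\|\Gamma\|\le s$ and $K\Gamma=s^2\I$. Define
\[
E_*(x,u):=\|x\|^2+\|u\|^2-2\gamma\ip x{\Gamma u}.
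\]
The associated symmetric bilinear form satisfies
\begin{equation}\label{eq:close}
|E_*(z,z')-\ip z{z'}|\le s\|z\|\|z'\|.
\end{equation}

\begin{lemma}[Contraction in the Twisted Norm]\label{lem:twist}
If $s\le1/50$, then $E_*$ satisfies the hypotheses of Lemma~\ref{lem:step} with $\delta=\zeta s^2-3s^3$, $\chi=21s^2$ and $\tau=1-s$.
\end{lemma}
\begin{proof}
The value of $\tau$ follows from \eqref{eq:close}. Put
\[
e:=\hu-u,\qquad\xi:=\hu-q=p+e,\qquad W^2:=\|K^\top\xi\|^2+\|e\|^2,\qquad v:=\|\PV\hz\|.
\]

\noindent\textbf{Loss in the Euclidean Norm.}
By \eqref{eq:diff}, $\hx=\phi+K^\top\xi$, so $(\phi,u)=\hz-(K^\top\xi,e)$. Also,
\[
\ip{\hz}{(K^\top\xi,e)}=\ip{p-\hu}{\hu-q}+\ip{\hu}{\hu-p-q}=-\ip pq\le0.
\]
With Fact~\ref{fact:convex}, this gives $\|z\|^2-\|\hz\|^2\ge W^2+\gamma\|\psi\|^2$.

Lemma~\ref{lem:proj} gives $(\hx,q)=\hz-(0,\xi)=\PV\hz-\PV(0,\xi)-\PW(0,e)$. Since $\|\PV(0,\xi)\|\le\|K^\top\xi\|$, we get
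\begin{equation}\label{eq:xq}
\|\hx\|\le v+W,\qquad\|q\|\le v+W.
\end{equation}

\noindent\textbf{Contribution of the Cross Term.}
Substituting $x=\hx+\psi-K^\top\xi$ and using $\xi-u=e-q$,
\begin{align*}
\|\psi\|^2-2\ip x{\Gamma u}+2\ip{\hx}{\Gamma\hu}
&=\|\psi-\Gamma u\|^2-\|\Gamma u\|^2+2s^2\ip\xi u+2\ip{\hx}{\Gamma e}\\
&\ge s^2\|\xi\|^2-s^2\|e-q\|^2-2s\|\hx\|\|e\|.
\end{align*}
By \eqref{eq:xq}, $\|e-q\|^2\le2v^2+8W^2$ and $2s\|\hx\|\|e\|\le\frac14\|e\|^2+8s^2(v^2+W^2)$. Put $b:=(\zeta-16s^2)s^2$. As $\|K^\top\xi\|\ge s\|\xi\|$, we obtain
\begin{align*}
E_*(z)-E_*(\hz)&\ge(1-16s^2)W^2+\gamma s^2\|\xi\|^2-\tfrac14\|e\|^2-10s^2v^2\\
&\ge b\|\xi\|^2+\tfrac12\|e\|^2-10s^2v^2.
\end{align*}
By Cauchy--Schwarz, $\|\PW\hz\|^2\le\|p\|^2\le(1/b+2)(b\|\xi\|^2+\frac12\|e\|^2)$. Since $b/(1+2b)\ge\zeta s^2-24s^4$,
\[
E_*(z)-E_*(\hz)\ge(\zeta s^2-24s^4)\|\PW\hz\|^2-10s^2v^2.
\]

\noindent\textbf{Changing the Projection.}
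We have $E_*(z^\perp,\PV z^\perp)=0$, so \eqref{eq:close} gives $\|\PV z^\perp\|\le s\|z^\perp\|$. Hence $\|\PW\hz\|^2\ge(1-s^2)\|z^\perp\|^2$ and $v^2\le2\|z^\parallel\|^2+2s^2\|z^\perp\|^2$. Using \eqref{eq:close} again and $s\le1/50$,
\begin{align*}
E_*(z)-E_*(\hz)&\ge(\zeta s^2-46s^4)\|z^\perp\|^2-20s^2\|z^\parallel\|^2\\
&\ge(\zeta s^2-3s^3)E_*(z^\perp)-21s^2E_*(z^\parallel).
\end{align*}
This is \eqref{eq:hyp}, because $E_*(\hz)=E_*(z^\perp)+E_*(z^\parallel)$.
\end{proof}

For $s\le1$, let $t_*:=\lfloor\ln(s^{-2})/(\zeta s^2)\rfloor$. The $t$-th term of $r_T$ is $s^2e^{\zeta s^2t}$ for $t\le t_*$, and $1$ afterwards.

\begin{lemma}[Merging Arbitrary States]\label{lem:general}
For $T\ge2$, any two states with difference $z$ can be merged in $T$ steps at cost $\lesssim\|z\|^2/r_T$.
\end{lemma}
\begin{proof}
Let $t_0:=\lceil10/s^2\rceil$. If $s>1/50$ or $T\le t_0$, then $r_T\lesssim T\min\{1,s^2\}$, and Lemma~\ref{lem:two} suffices. So assume that $s\le1/50$ and $T>t_0$.

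By Lemma~\ref{lem:two} and \eqref{eq:close}, $E_*$ attains $1$ in $t_0$ steps. With the parameters of Lemma~\ref{lem:twist}, every $r\le1/(25s^2)$ satisfies $(\delta+\chi)r\le23/25\le(1-\chi)\tau$. For such $r$, the minimum in Lemma~\ref{lem:step} is $(1+\delta)r$. Hence $E_*$ attains $\min\{(1+\delta)^{T-t_0},1/(25s^2)\}$ in $T$ steps.

Let $t_1:=t_0+t_*$. Then $e^{\zeta s^2t_1}\asymp s^{-2}$ and $s^3t_1\lesssim1$. Since $\ln(1+\delta)\ge\zeta s^2-4s^3$, the value attained for $T\le t_1$ is $\gtrsim e^{\zeta s^2T}$. Summing a geometric series gives $r_T\lesssim e^{\zeta s^2T}$. As $E_*\asymp\|\cdot\|^2$, this proves the lemma for $T\le t_1$.

In particular, $\|\cdot\|^2$ attains $c_0s^{-2}$ in $t_1$ steps, for a universal $c_0\in(0,1]$. By \eqref{eq:rec}, every further step adds at least $c_0$. For $T>t_1$, we thus attain $c_0(s^{-2}+T-t_1)\gtrsim r_T$.
\end{proof}

\subsection{Shrinking a Primal Difference}

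The next two lemmas use the special form $z_0=\iota d$. Each spends $k$ iterations on reducing the difference before Lemma~\ref{lem:general} takes over.

\begin{lemma}[Small Penalty]\label{lem:small}
Let $z_0=\iota d$ and $1\le k\le1/S$. There are $k$ shifts, of total cost at most $9\|d\|^2/k$, after which $\|z_k\|\le Sk\|d\|$.
\end{lemma}
\begin{proof}
Choose $a_t$ so that $x_t=\frac{k-t}{k-t+1}\phi_t$. Since $\|\phi_t\|\le\|x_{t-1}\|$, induction gives $\|x_t\|\le(1-t/k)\|d\|$ and $\|x_t-\phi_t\|\le\|d\|/k$. From $u_t=p_t-Kx_t$ and $\|p_t\|\le\|u_{t-1}\|$, we get $\|u_t\|\le S\sum_{i=0}^t\|x_i\|\le Sk\|d\|$. As $x_k=0$, this proves the bound on $z_k$. Finally,
\[
\|\hx_t-\phi_t\|=\|M^{-1}K^\top(p_t-q_t-K\phi_t)\|\le2S^2k\|d\|\le2\|d\|/k,
\]
so $\|a_t\|=\|x_t-\hx_t\|\le3\|d\|/k$.
\end{proof}

\begin{lemma}[Large Penalty]\label{lem:large}
Let $z_0=\iota d$ and $1\le k\le s^2$. There are $k$ shifts, of total cost at most $12\kappa^2\|d\|^2/k$, after which $\|z_k\|^2\le5k\kappa^2\|d\|^2$.
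\end{lemma}
\begin{proof}
Let $P:=K^+K$ be the orthogonal projection onto the row space of $K$. The matrix $M$ is the identity on $\ker K$, and $\|M^{-1}P\|\le s^{-2}$. Put $\bar x_t:=M^{-1}K^\top(p_t-q_t)$ and $\bar u_t:=p_t-K\bar x_t$. Then $\|\bar x_t\|\le\|u_{t-1}\|/s$. Since $(\bar x_t,\bar u_t)=\PV(0,q_t)+\PW(0,p_t)$, we also have $\|\bar u_t\|\le\|u_{t-1}\|$. Choose
\[
a_t:=-M^{-1}P\phi_t+\frac{K^+\bar u_t}{k-t+1}.
\]
By \eqref{eq:diff}, this gives
\[
x_t=(\I-P)\phi_t+\bar x_t+\frac{K^+\bar u_t}{k-t+1},\qquad u_t=\frac{k-t}{k-t+1}\,\bar u_t.
\]
By induction, $\|u_t\|\le(1-t/k)S\|d\|$. So $u_k=0$, the second term of $a_t$ has norm at most $\kappa\|d\|/k$, and $\|Px_t\|\le2\kappa\|d\|$. Therefore $\|x_t\|^2+\|P\phi_t\|^2\le\|x_{t-1}\|^2+4\kappa^2\|d\|^2$. Summing over $t$,
\[
\|x_k\|^2+\sum_{t=1}^k\|P\phi_t\|^2\le5k\kappa^2\|d\|^2.
\]
This bounds $z_k$. It also bounds the cost by $(10k/s^4+2/k)\kappa^2\|d\|^2\le12\kappa^2\|d\|^2/k$.
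\end{proof}

\subsection{Combining the Merging Rules}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
By Lemma~\ref{lem:merge}, it suffices to find a rule of cost $\lesssim\Psi(R_T)$. All costs below are in units of $\|d\|^2$.

\emph{Case $T=2$.} Use the two-step rule of Lemma~\ref{lem:two}. By \eqref{eq:diff}, $\|\hx_1\|\le2\kappa\|d\|$, and also $\|K^+p_1\|\le\kappa\|d\|$. Hence both $a_1=K^+p_1-K^+K\hx_1$ and $x_1=K^+p_1+(\I-K^+K)\hx_1$ have norm at most $3\kappa\|d\|$. The cost is at most $18\kappa^2\asymp S^2/R_2$, because $R_2\asymp s^2$.

\emph{Case $T\ge3$ and $s\ge1$.} Here $r_t=t$ for all $t$. If $T\ge s^4$, then $R_T\le2T$, and Lemma~\ref{lem:general} gives cost $\lesssim(1+S^2)/T\lesssim S^2/R_T$. Otherwise $R_T\le2s^2\sqrt T$. Apply Lemma~\ref{lem:large} with $k=\lfloor\sqrt T\rfloor$, and Lemma~\ref{lem:general} to the remaining $T-k\ge\max\{2,T/2\}$ steps. The cost is
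\[
\lesssim\frac{\kappa^2}k+\frac{k\kappa^2}T\lesssim\frac{\kappa^2}{\sqrt T}\lesssim\frac{S^2}{R_T}.
\]

\emph{Case $T\ge3$ and $s<1$.} By Fact~\ref{fact:r}(b), the target is $\Psi(r_T)$. If $S\ge1$ or $Sr_T\ge1$, then $\Psi(r_T)\ge(1+S^2)/(2r_T)$, and Lemma~\ref{lem:general} suffices. Otherwise the number $h$ of Fact~\ref{fact:r}(d) satisfies $h^3=r_T/S^2$. Let $k:=\max\{1,\lfloor h/6\rfloor\}$, so that $h/12\le k\le\min\{1/S,T/3\}$. Apply Lemma~\ref{lem:small} and then Lemma~\ref{lem:general}. By Fact~\ref{fact:r}(c), the cost is
\[
\lesssim\frac1k+\frac{S^2k^2}{r_T}\lesssim\frac{S^2(1+h^2)}{r_T}=\Psi(r_T).\qedhere
\]
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

\subsection{Reduction to a Linear Model}

Take $B=\I_2$, $c=0$, and
\[
A=\begin{pmatrix}\kappa&0&0\\0&1&0\end{pmatrix},\qquad\Pi:=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
A rotation of the first and third coordinates of $x$, which changes no divergence, turns $A$ into $[\I_2\,|\,D]$ with $D=(\sqrt{\kappa^2-1},0)^\top$.

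A \emph{schedule} is a sequence of pairs $(\Phi_t,J_t)$, $1\le t\le T$, where $\Phi_t$ is symmetric with spectrum in $[1-\theta,1]$ and $J_t\in\{\I,\Pi,0\}$. Its \emph{linear model} is \eqref{eq:iter} with $\Phi_t$ in place of $\I-\eta\nabla f_t$ and $J_t$ in place of $J$. We write it as $Z_t=\mathsf F_tZ_{t-1}+\iota N_t$. The proof of Lemma~\ref{lem:proj} shows that $\|\mathsf F_t\|\le1$.

Given a vector $\ell_T=(\ell_T^x,\ell_T^u)$, define backwards in time $\ell_{t-1}:=\mathsf F_t^\top\ell_t$, and put $b_t:=\iota^\top\ell_t=\ell_t^x-K^\top\ell_t^u$. Explicitly,
\begin{equation}\label{eq:adj}
\ell^x_{t-1}=\Phi_tM^{-1}b_t,\qquad\ell^u_{t-1}=J_t\ell^u_t+(2J_t-\I)KM^{-1}b_t.
\end{equation}
The next lemma shows that one regularizer, fixed over time, can imitate any schedule.

\begin{lemma}[Realizing a Schedule]\label{lem:realize}
For every schedule and every $\ell_T$ with $b_T\ne0$,
\[
\Lambda_T\ge\frac{\|b_0\|^2}{\sum_{t=1}^T\|b_t\|^2}.
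\]
\end{lemma}
\begin{proof}
For $\varrho>0$, let $g(y):=\varrho\sqrt{\beta/\eta}\,\|y\|_\infty$. By Moreau's decomposition, $J$ is the Euclidean projection onto the $\ell_1$ ball of radius $\varrho$. Let $\bar J$ be this projection for radius $1$. Near the points $(0,0)$, $(1,-1)$ and $(2,0)$, the map $\bar J$ is affine, with derivative $\I$, $\Pi$ and $0$ respectively. Let $\bar u_{t-1}$ be the point that corresponds to $J_t$, and let $\bar u_T:=0$. Put $\bar p_0:=0$, $\bar p_t:=\bar J(\bar u_{t-1})$ and $\bar x_t:=K^+(\bar p_t-\bar u_t)$. Define
\[
\eta f_t(x):=\tfrac12x^\top(\I-\Phi_t)x-\varrho\,\big\langle M\bar x_t-\Phi_t\bar x_{t-1}-K^\top(2\bar p_t-\bar u_{t-1}),\,x\big\rangle.
\]
These functions are convex and $\frac\theta\eta$-smooth, and $\varrho(\bar x_t,\bar u_t)$ is a noiseless trajectory of \eqref{eq:iter} with $\lambda_0=0$.

Start the two runs from $\varrho\bar x_0+d$ and $\varrho\bar x_0$, with $\lambda_0=0$. Fix the noise sequence. For all large $\varrho$, the deviations $Z_t-\varrho(\bar x_t,\bar u_t)$ of the two runs follow the linear model started from $\iota d$ and from $0$, because the neighborhoods on which $J$ is affine grow in proportion to $\varrho$. So the final deviations converge in law to those of the linear model as $\varrho\to\infty$.

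In the linear model, $\ip{\ell_T}{Z_T}=\ip{\ell_0}{Z_0}+\sum_{t=1}^T\ip{b_t}{N_t}$. This statistic is Gaussian with variance $\sigma^2\sum_{t=1}^T\|b_t\|^2$, and its two means differ by $\ip{b_0}d$. Take $d$ parallel to $b_0$. The claim follows from post-processing, the lower semicontinuity of KL, and $\Dz\ge\mathrm{KL}$.
\end{proof}

\subsection{Four Types of Iterations}

For $j=1,2$, \emph{block $j$} of $\ell$ consists of the $j$-th coordinates of $\ell^x$ and $\ell^u$. The corresponding singular values of $K$ are $\varsigma_1=S$ and $\varsigma_2=s$. Put $\alpha_j:=\arctan\varsigma_j$. We describe the effect of four choices of $(\Phi_t,J_t)$ on $\ell$, using \eqref{eq:adj}.

\medskip\noindent\textbf{Wait: $(\I,0)$.} Here $\mathsf F_t^\top=\PV$, so $b_{t-1}=b_t$.

\medskip\noindent\textbf{Rotate: $(\I,\I)$.} On block $j$, the map $\mathsf F_t^\top$ is
\[
\frac1{1+\varsigma_j^2}\begin{pmatrix}1&-\varsigma_j\\\varsigma_j&1\end{pmatrix},
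\]
which is $\cos\alpha_j$ times the rotation by $\alpha_j$. Suppose $s\le1/50$. Then at most $\pi/\alpha_2\le4/s$ such steps \emph{align} a vector in block 2 with any given line in that block, up to an angle $\alpha_2/2$. They preserve at least a fraction $e^{-2s}$ of its norm.

\medskip\noindent\textbf{Hide: $((1-\theta)\I,\I)$.} The equation $s^2\vartheta^2=(1-\vartheta)(\vartheta+\theta-1)$ has a root $\vartheta\in[(1+s^2/\theta)^{-1},1)$. Indeed, the left side is at most the right side at the left endpoint, and exceeds it at $1$. Put $b^*:=-(1-\vartheta)(1+s^2)/s\in[-s,0)$, and let $\ell^*:=(s+b^*,1)$ in block 2, with all other coordinates zero. Substitution in \eqref{eq:adj} gives $\mathsf F_t^\top\ell^*=\vartheta\ell^*$. Also, $1\le\|\ell^*\|^2\le1+s^2$. If all steps after time $t$ hide, we choose $\ell_T:=\vartheta^{t-T}\ell^*$. Then
\begin{equation}\label{eq:hide}
\ell_t=\ell^*,\qquad\|b_{t+i}\|^2\le s^2\vartheta^{-2i}\le s^2e^{\zeta s^2i}\qquad(0\le i\le T-t).
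\end{equation}

\noindent\textbf{Transfer: $(0,\Pi)$.} This is the only one of the four types that mixes the blocks. Note that $2\Pi-\I$ swaps the two coordinates. If block 1 of $\ell_t$ is zero, then
\begin{equation}\label{eq:transfer}
\ell^x_{t-1}=0,\qquad(\ell^u_{t-1})_1=\frac12(\ell^u_t)_2+\frac s{1+s^2}(b_t)_2.
\end{equation}
In particular, suppose that $s\le1/50$, that $\ell_t$ lies in block 2, and that $|(\ell_t^u)_2|\ge0.9\|\ell_t\|$. Then $|(\ell^u_{t-1})_1|\ge(0.45-s)\|\ell_t\|\ge\|\ell_t\|/3$.

\subsection{Combining the Iterations into Hard Instances}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
We apply Lemma~\ref{lem:realize} in three cases.

\medskip\noindent\textbf{Case $s\le1/50$ and $T\le t_*+10/s$.}
Let $h$ be as in Fact~\ref{fact:r}(d), and let $k:=\max\{1,\lfloor h/6\rfloor\}\le T$. Steps $1,\dots,k-1$ rotate, step $k$ transfers, and the remaining steps hide, with $\ell_k=\ell^*$. For $i\le T$ we have $s^2e^{\zeta s^2i}\le e^{20s}$, so \eqref{eq:hide} gives $\sum_{t=k}^T\|b_t\|^2\lesssim r_T$.

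By \eqref{eq:transfer}, $\ell^x_{k-1}=0$ and $|(\ell^u_{k-1})_1|\ge1/3$. Also $\|\ell_{k-1}\|^2\le2$. The rotations give
\[
(b_{k-i})_j=-\cos^{i-2}(\alpha_j)\sin(i\alpha_j)\,(\ell^u_{k-1})_j\qquad(1\le i\le k,\ j=1,2),
\]
and $(b_{k-i})_3=0$. Hence $\|b_{k-i}\|^2\le2i^2S^2$, and $\sum_{t=1}^{k-1}\|b_t\|^2\le2S^2(k-1)^3\le2r_T$.

If $k=1$, then $\|b_0\|\ge S/3$. Otherwise $kS\le1$, so $\sin(k\alpha_1)\ge kS/2$ and $\cos^k\alpha_1\ge e^{-1/2}$. In both situations $\|b_0\|\gtrsim kS$. Therefore $\Lambda_T\gtrsim k^2S^2/r_T\asymp\Psi(r_T)\ge\Psi(R_T)$.

\medskip\noindent\textbf{Case $s\le1/50$ and $T>t_*+10/s$.}
We describe two schedules backwards in time. In both, the last $t_*$ steps hide, with $\ell_{T-t_*}=\ell^*$. We then align $\ell$ with the line in which $V$ meets block 2, and wait for at least one step. The resulting vector lies in $V$, has norm $\gtrsim1$, and does not depend on the length of the wait.

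In the first schedule, we wait all the way back to time $0$. Then $\|b_0\|\ge\|\ell_0\|\gtrsim1$. In the second schedule, we stop waiting, align $\ell$ with the $u$-axis of block 2, and let step 1 transfer. The length of the wait is chosen to make $T$ steps in total, which is possible because $8/s+2\le10/s$. By \eqref{eq:transfer}, $\|b_0\|\gtrsim S$.

In both schedules, $\ell_t$ lies in block 2 for $1\le t\le T-t_*$, so $\|b_t\|^2\le(1+s^2)\|\ell^*\|^2\le2$ for these $t$. With \eqref{eq:hide}, we get $\sum_{t=1}^T\|b_t\|^2\le2(T-t_*)+r_{t_*}\le2r_T$. Therefore $\Lambda_T\gtrsim(1+S^2)/r_T\ge\Psi(R_T)$.

\medskip\noindent\textbf{Case $s>1/50$.}
Now $R_T\asymp T+s^2\sqrt T$, so $\Psi(R_T)\lesssim\kappa^2\min\{\sqrt T,s^2\}/T$. Let step 1 transfer and step 2 wait. Then $b_1=b_2$ and $\ell_1=\iota M^{-1}b_2$. If $(b_2)_1=0$, equation \eqref{eq:transfer} gives
\[
\|b_0\|\ge\frac{Ss}{2(1+s^2)}\,|(b_2)_2|\gtrsim\kappa\,|(b_2)_2|.
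\]
Write $\mathbf e_j$ for the standard basis vectors of $\R^3$. For $T=2$, the choice $\ell_2=(\mathbf e_2,0)$ gives $\Lambda_2\gtrsim\kappa^2$, as required.

For $T\ge3$, put $k:=\lfloor\min\{\sqrt T,1+s^2\}\rfloor\le T-2$ and $w:=(\mathbf e_2+\mathbf e_3/\sqrt k)/\sqrt2$, so that $\|w\|\le1$. Steps $3,\dots,k+2$ use $(\I-ww^\top,0)$, the later steps wait, and $\ell_T:=(\mathbf e_3,0)$. Thus $b_t=\mathbf e_3$ for $t\ge k+2$. For $3\le t\le k+2$, equation \eqref{eq:adj} gives $b_{t-1}=b_t-ww^\top M^{-1}b_t$. With $\omega:=w^\top M^{-1}w\in[\frac1{2k},\frac1k]$, the solution is
\[
b_{k+2-i}=\mathbf e_3-\frac{1-(1-\omega)^i}{\omega\sqrt{2k}}\,w\qquad(0\le i\le k).
\]
These vectors have norm at most $1+\sqrt{2k}$, and $|(b_2)_2|\ge(1-e^{-1/2})\sqrt k/2$. Therefore
\[
\Lambda_T\gtrsim\frac{\kappa^2k}{k^2+T}\gtrsim\frac{\kappa^2\min\{\sqrt T,s^2\}}T.\qedhere
\]
\end{proof}

\subsection{Sharpness of the Remaining Bounds}\label{sec:sharp}

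\begin{proof}[Proof of the converse in Theorem~\ref{th:exact}]
Given $A$, take $B=\I$, $c=0$, $g=0$ and $\lambda_0=0$. Then $\lambda_t=0$ for all $t$, and $\tx_t=\tx_{t-1}-\eta M^{-1}\nabla f_t(\tx_{t-1})+N_t$. For a unit vector $w$, the loss $\ip wx^2/(2\eta)$ gives the linear map $\I-M^{-1}ww^\top$. This map fixes $w^\perp$ and multiplies $M^{-1}w$ by $1-w^\top M^{-1}w\in[0,1)$. So its powers converge to the $M$-orthogonal projection onto the hyperplane $w^\perp$, which is arbitrary.

Let $\mathbf e$ be a unit eigenvector of $M$ for $M_{\min}$. In the $M$-inner product, $j$ such projections turn $d$ through equal angles into the line of $\mathbf e$. They keep at least a fraction $\cos^j(\pi/(2j))$ of its norm, and this fraction tends to $1$. Hence, for each $\varepsilon>0$, some finite sequence of losses, independent of $T$, maps $d$ to a vector $d'$ with $\ip{d'}{\mathbf e}^2\ge(1-\varepsilon)d^\top Md/M_{\min}$. Use $f_t=0$ afterwards. Then $\ip{\tx_T}{\mathbf e}$ is Gaussian with variance $\sigma^2(T+O(1))$, and its two means differ by $\ip{d'}{\mathbf e}$. Let $T\to\infty$ and then $\varepsilon\to0$.
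\end{proof}

\begin{proof}[Proof of tightness in Corollary~\ref{cor:user}]
Let $s\le1$. For all $S\ge1$, the minimum in the corollary equals $\min\{1,1/r_T\}$. So we may decrease $\kappa$ until $S\le1$, and then $\|M\|\le2$. Before the instance of Lemma~\ref{lem:realize}, insert one iteration that starts from the zero state. In the two runs, give it linear losses with gradients $-\varrho M\bar x_0/\eta-\Delta\mathbf e$ and $-\varrho M\bar x_0/\eta$, where $\mathbf e$ is the unit vector parallel to $M^{-1}b_0$. The statistic in that lemma now has mean gap $\eta\Delta\|M^{-1}b_0\|$ and variance $\sigma^2\sum_{t=0}^T\|b_t\|^2$. For the schedules above, the worst-case divergence in units of $\eta^2\Delta^2/(2\sigma^2)$ is therefore at least
\[
\frac{\|b_0\|^2}{4\sum_{t=0}^T\|b_t\|^2}\gtrsim\min\{1,\Psi(r_T)\}\ge\min\Big\{1,\frac1{r_T},\Big(\frac{S^2}{r_T}\Big)^{1/3}\Big\}.\qedhere
\]
\end{proof}

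\section{Extension to Strongly Convex Loss Functions}\label{sec:sc}

The exponential bound of~\cite[Section 7]{CXZ24} needs both $f_t$ and $g$ to be strongly convex, and it needs $\eta$ to lie in a particular interval. Lemma~\ref{lem:proj} removes the assumption on $g$, so that it covers the $\ell_1$ regularizer, and it allows every step size below the stability threshold.

\begin{theorem}[Exponential Amplification with a Convex Regularizer]\label{th:sc}
Suppose each $f_t$ is $\mu$-strongly convex and $\nu$-smooth, with $\mu>0$ and $0<\eta<2/\nu$. Put
\[
L:=\max\{|1-\eta\mu|,|1-\eta\nu|\}<1,\qquad\delta:=\min\Big\{\frac{1-L^2}{1+2S^2},\ \frac{s^2}{2(1+s^2)}\Big\}.
\]
For every $T\ge2$, the following holds in GDP form:
\[
\mathcal D_T\le\frac{1+2/s^2}{(1+\delta)^{T-2}}\cdot\frac{d^\top Md}{2\sigma^2}.
\]
\end{theorem}
\begin{proof}
The gradient step is $L$-Lipschitz, so $\|\phi\|\le L\|x\|$. Let $Q(z):=L^2\|x\|^2+\|u\|^2$. By \eqref{eq:proj}, $\|\hz\|^2+\frac{s^2}{1+s^2}\|p\|^2\le Q(z)$. Since $\hu=p-K\hx$, we also have $Q(\hz)\le(1+2S^2)\|\hx\|^2+2\|p\|^2$. Therefore
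\[
Q(z)-Q(\hz)\ge(1-L^2)\|\hx\|^2+\frac{s^2}{1+s^2}\|p\|^2\ge\delta\,Q(\hz).
\]
Use zero shifts for $T-2$ steps. Then $\|\hz_{T-1}\|^2\le Q(z_{T-2})\le(1+\delta)^{2-T}d^\top Md$. Finish with the two-step rule of Lemma~\ref{lem:two}, and apply Lemma~\ref{lem:merge}.
\end{proof}

\section{Potential Improvements}\label{sec:open}

\begin{itemize}
\item \emph{Constants.} The universal constants in Theorem~\ref{th:main} are large, and we have not optimized them. For numerical accounting, Lemma~\ref{lem:two} followed by the recursion \eqref{eq:rec} gives an explicit bound for every $T\ge2$.
\item \emph{Smaller classes of instances.} The lower bounds use losses that change over time and have curvature of order $1/\eta$. Our upper bounds remain valid for much smoother losses or for a particular regularizer, but they may not be tight there.
\item \emph{Other settings.} We do not claim that Theorem~\ref{th:sc} is optimal, or that Corollary~\ref{cor:user} is tight when $\beta\eta>1$. As in~\cite{CXZ24}, each user takes part in a single iteration, and several passes over the data are not treated.
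\end{itemize}

\section{Conclusion}

We have determined, up to universal constants, how much iteration amplifies privacy in the gradient variant of ADMM. Releasing the dual variable has a real price for small penalties: the rate is only $T^{-1/3}$ during the first $1/(\beta\eta)$ iterations. This price is temporary. After a delay of $T_0$ iterations, the first user has the factor $1/(T-T_0)$, with the same leading constant as in noisy gradient descent.

\end{document}
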